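# How Many Offline Gains Match the Cost Guarantee of Data-Driven Min-Max MPC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min-max model predictive control (MPC) solves a semidefinite program (SDP) at every measured state, although the data never change. We determine how closely $N$ gains computed offline can match the cost bound guaranteed by this SDP. Let $n\ge2$ be the state dimension and $k$ the number of free multipliers, and suppose that the SDP is feasible. Without input and state constraints, one gain matches the bound at all states up to the factor $\min\{n,k+1\}$, which is best possible for bounds obtained from the same matrix inequality. For $k=1$, a table of $N$ gains achieves $1+1/N$. Over all unconstrained problems, the worst-case factor is $\Theta(1+nN^{-2/n})$ for given $n$, and $\Theta(1+k/\ln(2N))$ for given $k\ge5$ and $N\ge k^2$. The lower bounds in these two laws hold for the actual worst-case cost of every controller with $N$ affine pieces. In particular, a constant factor can require exponentially many pieces with only $4n-3$ samples. Under ellipsoidal constraints, the upper bound in $n$ holds at each prescribed cost level as a scaling of the feasible region.

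## I. Introduction

Min-max MPC chooses inputs by minimizing a bound on the worst-case cost over a set of models. In the scheme of Kothare et al. [1], an SDP returns a state-feedback gain and a quadratic cost bound tailored to the current state. Xie, Berberich and Allgöwer [2] developed a data-driven version, in which the models are the systems consistent with a noisy trajectory. Their SDP has one multiplier per sample, and they note that tying multipliers together reduces its size. Later work treats online noise [3], time-varying systems [4] and integral quadratic constraints [5].

For a known system without constraints, online optimization is unnecessary, since the linear quadratic regulator is optimal at every state. Under uncertainty the optimal gain depends on the state, and simulations show a benefit from recomputing it [1], [3, Remark 7]. Wan and Kothare [6] replace the online SDP by a table of gains and retain stability and constraint satisfaction. Guaranteed cost control provides designs that depend on scaling parameters [7], which can be optimized for a given initial state [8]. To our knowledge, none of these works bounds the loss of an offline design relative to the online SDP uniformly over states and systems.

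The closest quantitative results that we know concern two-stage robust linear programs. They bound the loss of affine policies [9], the loss of piecewise static policies [10], and the number of policies required [11]. They do not cover infinite-horizon feedback or the role of the multipliers.

In this paper, we ask how much the guarantee of [2] gains from being computed after the state is known. Without constraints, the gain is at most a factor $\min\{n,k+1\}$. Thus, tying the multipliers also removes most of the reason to optimize online: for $k=1$, ten stored gains come within 10% of the guarantee of the tied SDP, whatever the dimensions and the data length. With one multiplier per sample, in contrast, an SDP of polynomial size can outperform every table of subexponential size by an unbounded factor. We prove matching upper and lower bounds on the trade-off between table size and loss, and extend the upper bound in $n$ to constraints.

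Section II recalls the scheme and defines the loss. Section III contains the upper and lower bounds. Section IV gives an example for which $\min\{n,k+1\}$ is sharp, and Section V concludes.

## II. Preliminaries

We write $e_i$ for the standard basis vectors, $\|x\|_P^2=x^\top Px$, and $E_F=\begin{bmatrix}I\\F\end{bmatrix}$. All constants in $\Theta(\cdot)$ are universal.

### A. System representation

An unknown system $x_{t+1}=A_sx_t+B_su_t+\omega_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\|\omega_t\|_2^2\le\epsilon$ generates one trajectory $x^d_0,\dots,x^d_T$, $u^d_0,\dots,u^d_{T-1}$. Let $z_i=(x_i^d,u_i^d)$, and for $\Xi=[A\ B]$ let $r_i(\Xi)=x^d_{i+1}-\Xi z_i$. The consistent systems form the nonempty set

$$\mathcal C=\{\Xi:\ \|r_i(\Xi)\|_2^2\le\epsilon\ \text{ for all }i\}.$$

For multipliers $\tau_i\ge0$, define

$$\Pi(\tau)=\sum_{i=0}^{T-1}\tau_i\left(\begin{bmatrix}\epsilon I_n&0\\0&0\end{bmatrix}-\begin{bmatrix}x^d_{i+1}\\-z_i\end{bmatrix}\begin{bmatrix}x^d_{i+1}\\-z_i\end{bmatrix}^\top\right).$$

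The samples are partitioned into $k$ groups. Multiplier vectors are always nonnegative and constant on each group, so we regard them as points of $\mathbb R^k$. The scheme in [2] has $k=T$, and the variant in [2, Remark 3] has $k=1$.

### B. Problem setup

As in [2], online operation is noise-free and the stage cost is $l(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $Q,R\succ0$. Constraints, when present, are $\|u\|_{S_u}\le1$ and $\|x\|_{S_x}\le1$ with $S_u\succ0$, $S_x\succeq0$. At the state $x$, the online scheme minimizes $\gamma$ over $(\gamma,H,L,\tau)$ subject to

$$x^\top H^{-1}x\le1,\tag{1a}$$

$$\begin{bmatrix}\Pi(\tau)-\begin{bmatrix}H&0\\0&0\end{bmatrix}&\begin{bmatrix}0\\H\\L\end{bmatrix}&0\\ \begin{bmatrix}0&H&L^\top\end{bmatrix}&-H&\Phi^\top\\0&\Phi&-\gamma I\end{bmatrix}\prec0,\qquad\Phi=\begin{bmatrix}R^{1/2}L\\Q^{1/2}H\end{bmatrix},\tag{1b}$$

$$L^\top S_uL\preceq H,\qquad HS_xH\preceq H,\tag{1c}$$

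and applies $u=LH^{-1}x$. The second inequality in (1c) is printed with the opposite direction in [2]; we follow [3].

Let $\gamma^\star(x)$ be the infimum without (1c). Since (1b) implies

$$L^\top RL+HQH\prec\gamma H,\tag{2}$$

(1c) is redundant when $\gamma S_u\preceq R$ and $\gamma S_x\preceq Q$. Hence $\gamma^\star$ is also the value of the constrained problem near the origin.

Let $\mathcal F$ be the convex set of triples $(Y,K,\lambda)$ such that $(1,Y,K,\lambda)$ satisfies (1b). Dividing the variables by $\gamma$ gives

$$\gamma^\star(x)=\inf\{x^\top Y^{-1}x:\ (Y,K,\lambda)\in\mathcal F\}.\tag{3}$$

**Assumption 1.** We have $n\ge2$, $\epsilon>0$ and $\mathcal F\ne\emptyset$.

This assumption is in force throughout. We call $(F,P)$ with $P\succ0$ a *certificate* if $(P^{-1},FP^{-1})$ is a limit of pairs $(Y,K)$ that occur in $\mathcal F$. By the proof of [2, Theorem 1] and continuity, every certificate satisfies

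$$(A+BF)^\top P(A+BF)-P+Q+F^\top RF\preceq0\quad\text{for all }[A\ B]\in\mathcal C.\tag{4}$$

We say that a controller has *$N$ pieces* if there are $N$ fixed affine maps $x\mapsto F_jx+f_j$ such that its first input is always the value of one of them at $x_0$. The selection rule and all later inputs are arbitrary. This covers gain tables and piecewise affine laws. For $N=1$, it covers linear controllers, including dynamic and time-varying ones with a fixed initial internal state.

For an unconstrained problem, the *loss* of a controller is

$$\sup_{x_0\ne0}\ \sup_{\Xi\in\mathcal C}\ \frac{\sum_{t\ge0}l(u_t,x_t)}{\gamma^\star(x_0)}.$$

We denote by $\alpha_N$ the infimum of the loss over controllers with $N$ pieces.

**Remark 1.** The benchmark $\gamma^\star$ is the guarantee of the online scheme with the same $k$ multipliers. Up to solver accuracy, the realized cost of that scheme is at most $\gamma^\star(x_0)$, and it can be smaller. Our lower bounds on $\alpha_N$ therefore also hold against its realized cost. Our upper bounds concern its guarantee only.

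## III. Offline Gain Tables

Section III-A describes the table-based controller. Sections III-B and III-C bound its loss in terms of $n$ and $k$, respectively. Section III-D gives lower bounds for all controllers with $N$ pieces.

### A. Table-based algorithm

Given certificates $(F_j,P_j)$, $j=1,\dots,N$, let $V(x)=\min_jx^\top P_jx$.

> **Algorithm 1: Table-based min-max control.**
> 1. Measure $x_t$.
> 2. Select an index $j$ that minimizes $x_t^\top P_jx_t$.
> 3. Apply $u_t=F_jx_t$, increase $t$ and repeat.

By (4), $V(x_{t+1})\le x_{t+1}^\top P_jx_{t+1}\le V(x_t)-l(u_t,x_t)$. Thus, for every system in $\mathcal C$, the origin is exponentially stable and the cost is at most $V(x_0)$. In particular, $V\le\alpha\gamma^\star$ implies $\alpha_N\le\alpha$.

### B. Dependence on the state dimension

The first theorem builds a table around the feasible ellipsoid of largest volume.

**Theorem 1.** *Let $N\ge1$ and $\rho=\min\{n,(1+4\sqrt n\,N^{-1/n})^2\}$.*

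*(i) Without constraints, there are $N$ certificates with $V\le\rho\gamma^\star$.*

*(ii) For every $\gamma>0$, there are $N$ certificates with the following property. If (1a)–(1c) are feasible with this $\gamma$ at $\sqrt\rho\,x_0$, then Algorithm 1 started at $x_0$ satisfies the constraints and has cost at most $\gamma$ for every system in $\mathcal C$.*

*Proof.* Let $\mathcal G$ be the set of $(H,L)$ that satisfy (1c), and (1b) for some $\tau$. We may assume that it is nonempty. It is convex, and bounded by (2). Let $(H_\circ,L_\circ)$ maximize $\det H$ over its closure $\overline{\mathcal G}$. Then $H_\circ\succ0$, and first-order optimality for $\log\det$ gives $\operatorname{tr}(H_\circ^{-1}H)\le n$ on $\mathcal G$. Hence $H\preceq nH_\circ$, and the set

$$\mathcal X=\{x:\ x^\top H^{-1}x\le1\text{ for some }(H,L)\in\mathcal G\}$$

lies in the ball of radius $\sqrt n$ of the norm $\|\cdot\|_{H_\circ^{-1}}$.

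We claim that there are at most $N$ pairs $(H_j,L_j)\in\overline{\mathcal G}$ with $H_j\succ0$ and

$$\min_jx^\top H_j^{-1}x\le\rho\quad\text{for all }x\in\mathcal X.\tag{5}$$

If $\rho=n$, the pair $(H_\circ,L_\circ)$ suffices. Otherwise $N\ge2^n$. Put $r=4\sqrt nN^{-1/n}$ and take a maximal $r$-separated set $\{y_j\}\subset\mathcal X$ in the above norm. Comparing volumes, it has at most $(1+2\sqrt n/r)^n=(1+N^{1/n}/2)^n\le N$ elements.

Choose $(H_j',L_j')\in\mathcal G$ with $y_j^\top(H_j')^{-1}y_j\le1$, and set

$$(H_j,L_j)=\frac{(H_j',L_j')+r(H_\circ,L_\circ)}{1+r}.$$

Every $x\in\mathcal X$ is within distance $r$ of some $y_j$. Subadditivity of $(x,H)\mapsto x^\top H^{-1}x$ yields

$$x^\top(H_j'+rH_\circ)^{-1}x\le y_j^\top(H_j')^{-1}y_j+r^{-1}\|x-y_j\|^2_{H_\circ^{-1}}\le1+r.$$

Multiplying by $1+r$ proves (5).

Take $F_j=L_jH_j^{-1}$ and $P_j=\gamma H_j^{-1}$. If $\sqrt\rho\,x_0\in\mathcal X$, then $V(x_t)\le V(x_0)\le\gamma$. The selected index therefore always satisfies $x_t^\top H_j^{-1}x_t\le1$. By (1c), $F_j^\top S_uF_j\preceq H_j^{-1}$ and $S_x\preceq H_j^{-1}$, which proves (ii).

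For (i), omit (1c) and take $\gamma=1$. Then $\gamma^\star(x)<1$ implies $V(x)\le\rho$, and both functions are homogeneous of degree two. ∎

**Remark 2.** The determinant argument is the one behind John's theorem [12]. For $N=1$, the gain comes from one convex program that does not involve the state.

### C. Dependence on the number of multipliers

Without constraints, the state influences the optimal design only through the multipliers. To show this, we first eliminate the other variables. For a multiplier $\lambda$, let $\Sigma=\sum_i\lambda_iz_iz_i^\top$. If $\Sigma\succ0$, define

$$\hat\Xi=\sum_i\lambda_ix^d_{i+1}z_i^\top\Sigma^{-1},\qquad D=\sum_i\lambda_i\big(\epsilon I-r_i(\hat\Xi)r_i(\hat\Xi)^\top\big).$$

For $P\succ0$ with $P^{-1}\succ D$, define

$$W_\lambda(P)=\operatorname{diag}(Q,R)+\Sigma^{-1}+\hat\Xi^\top(P^{-1}-D)^{-1}\hat\Xi.$$

Let $\Lambda\subset\mathbb R^k$ be the set of multipliers that occur in $\mathcal F$.

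**Lemma 1.** *For $P\succ0$, we have $(P^{-1},FP^{-1},\lambda)\in\mathcal F$ if and only if*

$$\Sigma\succ0,\qquad P^{-1}\succ D,\qquad P\succ E_F^\top W_\lambda(P)E_F.\tag{6}$$

*The set $\Lambda$ is convex and bounded, and it has nonempty interior.*

*Proof.* Put $Y=P^{-1}$. The matrix $-\Sigma$ is a diagonal block in (1b), so $\Sigma\succ0$ is necessary. Apply the congruence $\begin{bmatrix}I&\hat\Xi\\0&I\end{bmatrix}$ to the first block row and column. Since $\sum_i\lambda_ir_i(\hat\Xi)z_i^\top=0$, the first diagonal block becomes $\operatorname{diag}(D-Y,-\Sigma)$. The adjacent block becomes $\begin{bmatrix}\hat\Xi\\I\end{bmatrix}E_FY$. The Schur complement of the first and last diagonal blocks is $-Y+YE_F^\top W_\lambda(P)E_FY$, which gives (6).

Convexity of $\Lambda$ is inherited from $\mathcal F$, and strictness of (1b) gives nonempty interior. For any $\Xi\in\mathcal C$,

$$D=\sum_i\lambda_i\big(\epsilon I-r_i(\Xi)r_i(\Xi)^\top\big)+(\Xi-\hat\Xi)\Sigma(\Xi-\hat\Xi)^\top,$$

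so $\operatorname{tr}D\ge(n-1)\epsilon\sum_i\lambda_i$. Since (6) implies $D\prec Y\prec Q^{-1}$, the set $\Lambda$ is bounded. ∎

Define the Riccati map $\mathcal R_\lambda$ by $x^\top\mathcal R_\lambda(P)x=\min_u\|(x,u)\|^2_{W_\lambda(P)}$. Parameter-dependent Riccati equations are classical in guaranteed cost control, see [8]. The next lemma compares their solutions using the shrunken copies

$$\Lambda(\lambda,\theta)=\theta\lambda+(1-\theta)\Lambda\subseteq\Lambda,\qquad\lambda\in\Lambda,\ \theta\in(0,1].$$

**Lemma 2.** *For $\mu\in\Lambda$, the iterates of $\mathcal R_\mu$ started at $Q$ converge to a fixed point $P_\mu$. Together with the minimizing gain $F_\mu$, it is a certificate. If $(Y,K,\lambda)\in\mathcal F$ and $\mu\in\Lambda(\lambda,\theta)$, then $P_\mu\preceq\theta^{-1}Y^{-1}$.*

*Proof.* The map $\mathcal R_\mu$ is continuous and monotone on its domain. If $P$ is in the domain and $0\prec P'\preceq P$, then so is $P'$. Let $P$ satisfy (6) for the multiplier $\mu$ and some gain. Then $Q\preceq\mathcal R_\mu(Q)\preceq\mathcal R_\mu(P)\prec P$. By induction, the iterates increase and stay below $P$. They converge to a fixed point in the domain, and $P_\mu\preceq P$ for every such $P$.

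At $(F_\mu,P_\mu)$, the Schur complement in the proof of Lemma 1 vanishes, so (1b) holds non-strictly. Proper convex combinations with a point of $\mathcal F$ lie in $\mathcal F$. Hence $(F_\mu,P_\mu)$ is a certificate.

Finally, write $\mu=\theta\lambda+(1-\theta)\lambda'$ with $(Y',K',\lambda')\in\mathcal F$. The corresponding convex combination of the two triples lies in $\mathcal F$ and has multiplier $\mu$. Therefore $P_\mu\preceq(\theta Y+(1-\theta)Y')^{-1}\preceq\theta^{-1}Y^{-1}$. ∎

Designing a table thus reduces to a problem in $\mathbb R^k$: find a few points that meet all shrunken copies of $\Lambda$.

**Theorem 2.** *Consider the problem without constraints.*

*(i) If $\bar\lambda$ is the centroid of $\Lambda$, then $x^\top P_{\bar\lambda}x\le(k+1)\gamma^\star(x)$ for all $x$.*

*(ii) If $k=1$, the $N$ points that divide the interval $\Lambda$ into $N+1$ equal parts give a table with $V\le(1+1/N)\gamma^\star$.*

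*(iii) Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. If $N\ge e\,k\,\beta^k\ln(5k^2\beta)$, there are $N$ certificates with $V\le\alpha\gamma^\star$.*

*Proof.* By Lemma 2 and (3), a finite subset of $\Lambda$ that meets $\Lambda(\lambda,\theta)$ for every $\lambda\in\Lambda$ gives a table with $V\le\gamma^\star/\theta$.

**Part I.** The Minkowski–Radon inequality [13] states that a convex body in $\mathbb R^k$ with centroid $\bar\lambda$ contains $\bar\lambda-(\lambda-\bar\lambda)/k$ whenever it contains $\lambda$. For $\theta<1/(k+1)$, the point $\bar\lambda-\frac{\theta}{1-\theta}(\lambda-\bar\lambda)$ is therefore interior to $\Lambda$. This means $\bar\lambda\in\Lambda(\lambda,\theta)$. Let $\theta\to1/(k+1)$.

**Part II.** For $\theta<N/(N+1)$, the subinterval $\Lambda(\lambda,\theta)$ is longer than each of the $N+1$ parts, so it contains a division point. Let $\theta\to N/(N+1)$.

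**Part III.** We use random covering in the manner of Rogers [14]. Put

$$\theta=\frac1\alpha,\qquad\theta'=\theta+\frac{1-\theta}{k+1},\qquad\delta=1-\frac\theta{\theta'}\ge\frac1{(k+1)\beta}.$$

By John's theorem [12], there are affine coordinates in which $\Lambda$ contains the open unit ball and lies in the closed ball of radius $k$. Let $\mathcal N\subset\Lambda$ be a maximal set with mutual distances at least $\delta$. Then $|\mathcal N|\le(1+2k/\delta)^k\le(5k^2\beta)^k$.

Each set $\Lambda(\lambda,1-\delta)$ contains an open ball of radius $\delta$, and hence a point $\nu\in\mathcal N$. By convexity,

$$\Lambda(\nu,\theta')\subseteq\theta\lambda+\theta'\delta\Lambda+(1-\theta')\Lambda=\Lambda(\lambda,\theta).$$

It thus suffices to meet the sets $\Lambda(\nu,\theta')$, $\nu\in\mathcal N$. Each occupies a fraction $(1-\theta')^k>1/(e\beta^k)$ of the volume of $\Lambda$. The probability that $N$ independent uniform points of $\Lambda$ miss one of these sets is less than $(5k^2\beta)^k\exp(-N/(e\beta^k))\le1$. ∎

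**Remark 3.** These bounds do not depend on $n$, $m$, $T$, the noise level or the weights. The table in (ii) requires the endpoints of $\Lambda$, which are SDP values, and $N$ Riccati equations. We make no claim about the offline cost of the tables in (i) and (iii).

### D. Lower bounds

We now show that the online SDP can perform $\ell_1$ minimization. For $G=[g_1\ \cdots\ g_p]\in\mathbb R^{d\times p}$ of rank $d\ge1$, let

$$\|a\|_G=\min\{\|v\|_1:\ Gv=a\}.$$

**Lemma 3.** *For every such $G$ and every $\delta>0$, there is an unconstrained problem satisfying Assumption 1, with $n=d+1$, $m=2p-d$ and $k=T=2p+1$, that has the following property. If a controller with $N$ pieces has loss at most $\alpha$, then there are matrices $\Psi_1,\dots,\Psi_N$ with $G\Psi_j=I$ and*

$$\min_j\|\Psi_ja\|_1^2\le\bar\alpha\,\|a\|_G^2\quad\text{for all }a\in\mathbb R^d,\qquad\bar\alpha=(1+\delta)\alpha.\tag{7}$$

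*Proof.* **Part I: the data.** Let $x^d_0=e_n$, $x^d_{2i}=(g_i,0)$ for $1\le i\le p$, and $x_i^d=0$ for odd $i$. Write $X_-=[x_0^d\cdots x_{T-1}^d]$ and $X_+=[x_1^d\cdots x_T^d]$. As $X_-$ has rank $n$, we can choose the input matrix $U_-$ so that $Z=\begin{bmatrix}X_-\\U_-\end{bmatrix}$ is square and invertible.

These data form a trajectory of $[A_s\ B_s]=X_+Z^{-1}$ with zero noise. We take $Q=\operatorname{diag}(\epsilon I_d,1/\epsilon)$ and $R=\epsilon I$, where the noise bound $\epsilon$ is chosen below.

**Part II: the online guarantee.** Let $x=(a,0)$ with $\|a\|_G=1$. There is $\xi$ with $X_-\xi=x$ and $\|\xi\|_1=1$. Put $\sigma=\delta/3$ and

$$\lambda_i=\frac{|\xi_i|+\sigma/T}{1+2\sigma},\quad\Gamma=\operatorname{diag}(\lambda),\quad P_0=(X_-\Gamma X_-^\top)^{-1},\quad F=U_-\Gamma X_-^\top P_0.$$

Then $\Sigma=Z\Gamma Z^\top$, $\hat\Xi=X_+Z^{-1}$ and $D=\epsilon\frac{1+\sigma}{1+2\sigma}I$. Since $E_F=Z\Gamma X_-^\top P_0$, we obtain

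$$E_F^\top\Sigma^{-1}E_F=P_0,\qquad\hat\Xi E_F=X_+\Gamma X_-^\top P_0=0.$$

The last equality holds because one of any two consecutive data states is zero. By weighted least squares, $x^\top P_0x\le\xi^\top\Gamma^{-1}\xi\le1+2\sigma$.

Set $P=P_0+Q+\epsilon(F^\top F+I)$. The vectors $\lambda$ lie in a compact set of strictly positive vectors, so $P_0$ and $F$ are bounded uniformly in $a$. As $\epsilon\to0$, we therefore have $\epsilon P\to e_ne_n^\top$ and $x^\top Px\le1+2\sigma+O(\epsilon)$, uniformly in $a$. For small $\epsilon$ this gives $P^{-1}\succ D$, and then (6) holds. By homogeneity,

$$\gamma^\star(a,0)\le(1+\delta)\|a\|_G^2\quad\text{for all }a.\tag{8}$$

**Part III: the actual cost.** Let $u$ be any input at $x=(a,0)$, and put $\xi=Z^{-1}(x,u)$. The vector $v=(\xi_2,\xi_4,\dots,\xi_{2p})$ satisfies $Gv=a$.

Let $\Omega$ have columns $\sqrt\epsilon\operatorname{sign}(\xi_i)e_n$. Then $(X_++\Omega)Z^{-1}\in\mathcal C$. The last row of $X_+$ is zero, so under this system the next state has last entry $\sqrt\epsilon\|\xi\|_1$. The cost is thus at least $\|\xi\|_1^2\ge\|v\|_1^2$.

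For $u=F_jx+f_j$, we have $v=\Psi_ja+b_j$ with fixed $\Psi_j$ and $b_j$, and $G\Psi_j=I$. By (8), $\min_j\|\Psi_ja+b_j\|_1^2\le\bar\alpha\|a\|_G^2$. Replace $a$ by $ta$, divide by $t^2$ and let $t\to\infty$ to obtain (7). ∎

Three choices of $G$ give the following theorem.

**Theorem 3.** *There is a universal constant $c>0$ such that the following unconstrained problems, all with $k=T$, exist.*

*(i) For every $n=4^j+1$, $j\ge1$, a problem with $\alpha_1>n-5$.*

*(ii) For every $n\ge2$, a problem with $T=4n-3$ and $m=3n-3$ such that $\alpha_N\ge cn/\ln(2N)$ for all $N$.*

*(iii) For every $n\ge2$, a problem such that $\alpha_N\ge\frac{n-1}{5}N^{-2/(n-1)}$ for all $N$.*

*Proof.* We apply Lemma 3 with $d=n-1$ and $\delta\le1$. Since $\|\Psi_ja\|_1\ge\|a\|_G$, (7) always implies $\bar\alpha\ge1$.

**Part I.** For $d=4^j$, the space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ [15]. Let $G$ consist of these $p=d(d+2)/2$ vectors. All entries of $G^\top G-I$ have modulus at most $d^{-1/2}$, and $\|g_i\|_G\le1$. Hence

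$$p-d=\operatorname{tr}\big((G^\top G-I)\Psi_1G\big)\le d^{-1/2}\sum_i\|\Psi_1g_i\|_1\le p\sqrt{\bar\alpha/d}.$$

This gives $\bar\alpha\ge d^3/(d+2)^2>d-4$. Choose $\delta$ small.

**Part II.** By Kashin's theorem [16], there is a universal $\kappa\in(0,1]$ such that $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|v\|_1\ge\kappa\sqrt d\,\|v\|_2$. Let $G\in\mathbb R^{d\times2d}$ have this subspace as its kernel, and put $s=8\ln(2N)$. It suffices to prove

$$\bar\alpha\ge\frac{\kappa^2d}{256\,s}.\tag{9}$$

This is immediate if $s>d$, so let $s\le d$.

Draw $v\in\mathbb R^{2d}$ with independent entries, each standard normal with probability $s/d$ and zero otherwise. Let $O$ be the orthogonal projector onto $(\operatorname{range}\Psi_j)^\perp$, so that $\operatorname{tr}O=d$. Conditionally on the support $J$ of $v$,

$$\mathbb E\big[e^{-\|Ov\|_2^2/2}\mid J\big]=\det(I+O_{JJ})^{-1/2}\le2^{-\operatorname{tr}(O_{JJ})/2},$$

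because $1+t\ge2^t$ on $[0,1]$. Using $2^{-t/2}\le1-t/4$ on $[0,1]$, we get

$$\mathbb E\,e^{-\|Ov\|_2^2/2}\le\prod_i\Big(1-\frac{s\,O_{ii}}{4d}\Big)\le e^{-s/4}.$$

By Markov's inequality, $\|Ov\|_2^2\le s/4$ has probability at most $e^{-s/8}=1/(2N)$. Moreover, $\mathbb E\|v\|_1<2s$, so $\|v\|_1>4s$ has probability less than $1/2$. Thus some $v$ satisfies $\|v\|_1\le4s$ and has Euclidean distance more than $\sqrt s/2$ from the range of every $\Psi_j$.

Apply (7) to $a=Gv$. For some $j$, $\|\Psi_ja\|_1\le4s\sqrt{\bar\alpha}$. Since $v-\Psi_ja\in\ker G$,

$$\frac{\sqrt s}2<\|v-\Psi_ja\|_2\le\frac{\|v-\Psi_ja\|_1}{\kappa\sqrt d}\le\frac{8s\sqrt{\bar\alpha}}{\kappa\sqrt d},$$

which proves (9).

**Part III.** Let the $g_i$ form a net of the unit sphere so fine that $\|a\|_G\le(1+\delta)\|a\|_2$. Put $\alpha'=(1+\delta)^2\bar\alpha$ and $\mathcal K_j=\{a:\|\Psi_ja\|_1\le1\}$. By (7), the sets $\sqrt{\alpha'}\,\mathcal K_j$ cover the Euclidean unit ball, whose volume $v_d$ is at most $(2\pi e/d)^{d/2}$.

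The polar of $\mathcal K_j$ is the zonotope $\Psi_j^\top[-1,1]^p$. Its volume is $2^d\sum_J|\det(\Psi_j)_J|$, where $J$ runs over sets of $d$ rows [17]. The Cauchy–Binet formula and Hadamard's inequality give

$$1=\det(G\Psi_j)\le\sum_J|\det(\Psi_j)_J|.$$

By the Blaschke–Santaló inequality [17], the volumes of an origin-symmetric convex body and its polar have product at most $v_d^2$. Hence $\operatorname{vol}\mathcal K_j\le2^{-d}v_d^2$, and so $v_d\le N(\alpha')^{d/2}2^{-d}v_d^2$. It follows that $\alpha'\ge\frac{2d}{\pi e}N^{-2/d}$. Since $2/(\pi e)>1/5$, a small $\delta$ completes the proof. ∎

**Remark 4.** Part I adapts the trace argument for projection constants [18], and the kernel argument in Part II is familiar from compressed sensing [19]. The problems in Lemma 3 are worst cases: $Q$ is ill-conditioned, and in (iii) the numbers of samples and inputs can be exponential. In (ii) all dimensions are linear in $n$, yet loss $\alpha$ requires $N\ge\frac12e^{cn/\alpha}$. Schemes that interpolate continuously between stored gains are not covered by these lower bounds.

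The upper and lower bounds combine as follows.

**Corollary 1.** *Consider unconstrained problems satisfying Assumption 1.*

*(i) For all $n\ge2$ and $N\ge1$, the supremum of $\alpha_N$ over problems with state dimension $n$ is $\Theta(1+nN^{-2/n})$.*

*(ii) For $k\ge5$, and $N=1$ or $N\ge k^2$, the supremum of $\alpha_N$ over problems with at most $k$ multipliers is $\Theta(1+k/\ln(2N))$.*

*Proof.* All problems in Theorem 3 have $\alpha_N\ge1/2$, since $\bar\alpha\ge1$. This accounts for the constant terms in the lower bounds.

For (i), combine Theorem 1(i) with Theorem 3(iii). When $nN^{-2/n}\ge1$, the two exponents are interchangeable, because $N^{2/(n-1)}\le n^{1/(n-1)}N^{2/n}\le2N^{2/n}$.

For (ii), the lower bound is Theorem 3(ii) with $n=\lfloor(k+3)/4\rfloor$. For the upper bound with $N\ge k^2$, take $\alpha=2+4k/\ln N$. Then $\beta\le2$ and $\beta^k\le e^{k/(\alpha-1)}\le N^{1/4}$. The condition of Theorem 2(iii) follows from $eN^{3/4}\ln(10N)\le N$, which holds above a universal threshold. Below that threshold, and for $N=1$, Theorem 2(i) suffices. ∎

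## IV. Example

By Theorems 1(i) and 2(i), some certificate satisfies $x^\top Px\le\min\{n,k+1\}\gamma^\star(x)$ for all $x$. We now give an example, solvable by hand, which shows that this constant cannot be lowered.

**Theorem 4.** *For all $n\ge2$, $k\ge1$ and $\delta\in(0,1/3)$, there is an unconstrained problem in which every certificate satisfies*

$$x^\top Px\ge(1-3\delta)\min\{n,k+1\}\,\gamma^\star(x)\quad\text{for some }x\ne0.$$

*Proof.* Each group constructed below starts and ends at the origin, and repeating a group only splits its multiplier into a sum. We may thus assume $k\le n-1$.

**Part I: the data.** Let $A_s=\sqrt{1+\delta}\,e_ne_n^\top$ and $B_s=I$. *Excursion $i$* consists of the two noise-free steps $0\to e_i\to0$. Group $j$ consists of the excursions $j,k+1,\dots,n$, so it has $T_0=2(n-k+1)$ samples. Let $Q=\epsilon I$ and $R=rI$ with $r=1/(T_0\epsilon)$.

Let $\mu_1,\dots,\mu_k>0$ be the group multipliers, let $s$ be their sum, and put $\mu_i=s$ for $i>k$. Then $\hat\Xi=[A_s\ I]$, $D=(s/r)I$, and

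$$\|(x,u)\|^2_{\Sigma^{-1}}=\sum_{i=1}^n\frac{x_i^2+(A_sx+u)_i^2}{\mu_i}.$$

Hence $\mathcal R_\mu$ preserves diagonal matrices, and $\mathcal R_\mu(P)_{ii}=\epsilon+1/\mu_i$ for $i<n$. With $y=r/P_{nn}>s$ and $h=1/s+r/(y-s)$, the last entry satisfies

$$\frac{\mathcal R_\mu(P)_{nn}}r=\frac{\epsilon+1/s}r+\frac{1+\delta}{1+r/h}>\frac{1+\delta}{1+y-s}.\tag{10}$$

For fixed $y$ and $s$, the gap in this inequality tends to zero as $\epsilon\to0$.

**Part II: a single certificate.** At the fixed point $P_\mu$, (10) gives $\delta y<1-s$, and also $1/(P_\mu)_{jj}<\mu_j$ for $j\le k$. Every $P$ that satisfies (6) with multiplier $\mu$ dominates $P_\mu$. Adding these inequalities and passing to limits shows that every certificate satisfies

$$\sum_{j=1}^k\frac1{P_{jj}}+\frac{\delta r}{P_{nn}}\le1.\tag{11}$$

**Part III: the online guarantee.** Fix positive multipliers and $y\ge1$ with $s+\delta y<1$. By (10) and Lemma 1, the matrix

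$$P=\operatorname{diag}(1/\mu_1+2\epsilon,\dots,1/\mu_{n-1}+2\epsilon,\ r/y)$$

satisfies (6), with its minimizing gain, for small $\epsilon$.

For $j\le k$, choose $\mu_j=1-2\delta$, $y=1$ and the other group multipliers small. This gives $\gamma^\star(e_j)\le1/(1-3\delta)$. Choosing $\delta y=1-2\delta$ and all multipliers small gives $\gamma^\star(e_n)\le\delta r/(1-3\delta)$. One sufficiently small $\epsilon$ serves all $k+1$ choices.

One of the $k+1$ terms in (11) is at most $1/(k+1)$, and the corresponding basis vector proves the claim. ∎

Theorem 4 concerns certified cost bounds. For actual costs, Theorems 1(i) and 3(i) place the largest possible $\alpha_1$ between $n-5$ and $n$ when $n=4^j+1$.

## V. Conclusion

We quantified what solving the SDP online adds to the guarantee of data-driven min-max MPC. Without constraints, the improvement over one offline certificate is at most $\min\{n,k+1\}$, and this constant is exact. A short table nearly matches the SDP with one multiplier, whereas matching the SDP with one multiplier per sample within a constant factor can require exponentially many pieces. We have not determined the order of the loss in terms of $k$ for $1<N<k^2$, where our bounds differ by at most a factor of order $\ln k$. Whether a bound in terms of $k$ alone holds under active constraints also remains open.
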